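\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\coker}{coker}
\numberwithin{equation}{section}

\begin{document}

\title[Norm retrieval up to an invertible operator]{Norm retrieval by generic real fusion frames up to an invertible operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

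\subjclass[2020]{42C15, 16G20, 15A03.}
\keywords{Norm retrieval, Fusion frame, Tight fusion frame, Invertible operator, Generic subspaces.}

\begin{abstract}
Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby determined when an invertible operator can make two subspaces of $\RR^n$ do norm retrieval. We study this question for any number of generic proper subspaces, of dimensions $d_1,\dots,d_m$. (1) Suppose that all $d_i\le n/2$, or that $n/2\le d_i\le n-2$ for all $i$, or that the $d_i$ are equal. Then such an operator exists if and only if some of the $d_i$ are the dimensions of a tight fusion frame with unit weights. (2) For arbitrary dimensions the same criterion holds once $n$ and the $d_i$ are multiplied by an integer larger than $mn$. (3) For arbitrary dimensions we prove a lower bound, valid after every invertible operator, for the rank of a real linear combination of the projections onto generic subspaces. As an application, there are fusion frames of four subspaces, arbitrarily close to tight, which fail norm retrieval after every invertible operator.
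\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval for Hilbert space frames goes back to \cite{BCE}. Norm retrieval, introduced in \cite{BCCJW}, asks only for the norm of a signal, given the norms of its projections onto some subspaces. It is the property which lets phase retrieval pass to orthogonal complements. Invertible operators do not preserve norm retrieval, so a family which fails it may acquire it after a change of coordinates. For a frame of vectors this can always be arranged, by sending a basis contained in the frame to an orthonormal basis \cite{BCCJW}.

Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby \cite[Section 8]{ACRHD} found that fusion frames behave differently. A fusion frame $\{W_1,W_2\}$ of proper subspaces does norm retrieval after some invertible operator exactly when $W_1\cap W_2=\{0\}$. Tran and Huynh \cite{TH} later showed that two proper subspaces do norm retrieval only if they are orthogonal complements. For larger families, norm retrieval is understood when the dimensions add up to $n$ \cite{BCCJW,TH}, and for hyperplanes with independent normals \cite{CGJT,TH}.

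We ask how far the theorem on two subspaces extends to generic families of any size. One way to obtain norm retrieval is to turn a subfamily into a tight fusion frame with unit weights. This looks very restrictive, since the squared norm may also be a combination of the squared measurements with coefficients of both signs, or a nonlinear function of them \cite{CGJT,TH}. We show that for generic subspaces, arbitrary real coefficients never succeed where unit weights fail. Neither do nonlinear formulas, provided the dimensions all lie in $[1,n/2]$, or all lie in $[n/2,n-2]$, or are all equal, or have no subsequence close to that of a tight fusion frame. In these cases the problem reduces to the existence of tight fusion frames, which is solved in \cite{CFMWZ,BLR}. For the remaining dimension sequences we leave the nonlinear case open.

Section 2 collects definitions and known results, and Section 3 states the main theorems. In Section 4 we construct the invertible operator. Section 5 proves the rank bound, and Section 6 treats subspaces of small dimension or codimension. Consequences and examples appear in Section 7, and two open problems in Section 8.

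\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $P_W$ for the orthogonal projection onto $W$. A family $\W=\{W_i\}_{i=1}^m$ of subspaces of $\RR^n$ has \textbf{dimension sequence} $d=(d_1,\dots,d_m)$, where $d_i=\dim W_i$. We put
\[ |d|=\sum_{i=1}^m d_i,\qquad \alpha=\frac{|d|}{n},\qquad d_J=(d_i)_{i\in J},\qquad T\W=\{TW_i\}_{i=1}^m. \]
Subsequences and subfamilies are always nonempty. The family is a \textbf{fusion frame} \cite{CK} with bounds $0<A\le B$ if $AI\le\sum_iP_{W_i}\le BI$, and it is \textbf{tight} if we can take $A=B$. All weights in this paper are one.

\begin{definition}
The family $\W$ does \textbf{norm retrieval} if $\|P_{W_i}x\|=\|P_{W_i}y\|$ for all $i\in[m]$ implies $\|x\|=\|y\|$. It is \textbf{potentially norm retrievable} if $T\W$ does norm retrieval for some invertible operator $T$ on $\RR^n$.
\end{definition}

\begin{theorem}[\cite{CC}; see also {\cite[Theorem 3.4]{TH}}]\label{T:span}
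The family $\W$ does norm retrieval if and only if $x\in\spn\{P_{W_i}x\}_{i=1}^m$ for every $x\in\RR^n$.
\end{theorem}

\begin{theorem}[Bre\v sar and \v Semrl \cite{BS}]\label{T:BS}
Let $L_0,\dots,L_m$ be operators on $\RR^n$ such that $L_0x,\dots,L_mx$ are linearly dependent for every $x$. Then some nontrivial linear combination of the $L_i$ has rank at most $m$.
\end{theorem}

We measure how far a dimension sequence is from carrying a tight fusion frame. Below, $S_+$ is the positive part of a symmetric operator $S$.

\begin{definition}
Let $0\le d_i\le n$. The \textbf{defect} of $d$ in $\RR^n$ is
\[ \delta(d)=\min\Big\{\tr\Big(\sum_{i=1}^mP_{W_i}-\alpha I\Big)_+ : \dim W_i=d_i\Big\}. \]
We call $d$ \textbf{tight} in $\RR^n$ if $\delta(d)=0$, that is, if $\sum_iP_{W_i}=\alpha I$ for some subspaces of these dimensions. We also put $\delta_*(d)=\min_{\emptyset\ne J\subset[m]}\delta(d_J)$.
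\end{definition}

Thus $\delta_*(d)=0$ means that $d$ has a tight subsequence. Bownik, Luoto and Richmond \cite{BLR} characterize tight sequences by the nonvanishing of a Littlewood--Richardson coefficient. We need only the following simple facts.

\begin{lemma}\label{L:tight}
\begin{enumerate}
\item If $d$ is tight in $\RR^n$, then so is $(n-d_i)_{i=1}^m$.
\item If $d$ is tight in $\RR^n$ and $|d|>n$, then all $d_i\le |d|-n$ and $d$ is tight in $\RR^{|d|-n}$.
\item Splitting a term of a tight sequence into several terms preserves tightness.
\item The sequence $(k,k,k,k)$ is tight in $\RR^{2k+1}$.
\item If $m\ge n$, then $d$ has a tight subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) are the spatial and Naimark dualities \cite[Theorems 2.5 and 2.6]{BLR}. For (3), split the subspace orthogonally. Part (4) is trivial for $k=0$, and (1) followed by (2) leads from $k-1$ to $k$. For (5), two of the partial sums $0,d_1,d_1+d_2,\dots$ agree modulo $n$, so $n$ divides some $|d_J|$. Distributing the vectors of an orthonormal basis cyclically among these subspaces gives a tight fusion frame, as in \cite[Proposition 3.11]{CGJT}.
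\end{proof}

The families with dimension sequence $d$ form a product $\G$ of real Grassmannians. We write $\G_\CC$ for the corresponding product of complex Grassmannians. Every nonempty Euclidean open subset of $\G$ is Zariski dense in $\G_\CC$.

\begin{definition}
A property holds for a \textbf{generic} family if it holds outside a proper algebraic subset of $\G$.
\end{definition}

Such a property holds on an open dense set of full measure. We use three facts about semialgebraic sets \cite{BCR}. A semialgebraic subset of $\G$ with empty interior lies in a proper algebraic subset. The critical values of a smooth semialgebraic map into $\G$ form such a set. Finally, if the image of a semialgebraic map into $\G$ has nonempty interior, then the map has a smooth section over some nonempty open set.

We also need two results on representations of quivers. A family $X$ of subspaces of $\CC^n$ is a representation of the star quiver, with $m$ arrows pointing to its center. Let $X'$ be a family in $\CC^{n'}$, and let $d,d'$ be the dimension sequences. Then $\Hom(X,X')$ consists of the linear maps which send each subspace of $X$ into the corresponding subspace of $X'$, and the Euler formula reads
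\begin{equation}\label{E:euler}
\dim\Hom(X,X')-\dim\Ext^1(X,X')=nn'-\sum_{i=1}^m d_i(n'-d_i').
\end{equation}

\begin{theorem}\label{T:quiver}
\begin{enumerate}
\item \textup{(Kac \cite{Kac}; see also \cite[Section 2]{Sch}.)} Every family in some nonempty Zariski open subset of $\G_\CC$ is a direct sum $X_1\oplus\dots\oplus X_p$ with $\Hom(X_j,X_j)=\CC$ for all $j$ and $\Ext^1(X_j,X_l)=0$ for $j\ne l$.
\item \textup{(Happel and Ringel \cite[Lemma 4.1]{HR}.)} If $X,Y$ are indecomposable representations and $\Ext^1(Y,X)=0$, then every nonzero morphism $X\to Y$ is a monomorphism or an epimorphism.
\end{enumerate}
\end{theorem}

\section{Classifying Generic Families}

The following is our main result.

\begin{theorem}\label{T:main}
Let $1\le d_i\le n-1$ for $i\in[m]$. A generic family $\W$ in $\RR^n$ with dimension sequence $d$ has the following properties.
\begin{enumerate}
\item If $d$ has a tight subsequence, then an invertible operator maps a subfamily of $\W$ to a tight fusion frame. Hence $\W$ is potentially norm retrievable.
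\item If $d$ has no tight subsequence, then $I,P_{TW_1},\dots,P_{TW_m}$ are linearly independent for every invertible $T$.
\item If $d$ has no tight subsequence, then $\W$ is not potentially norm retrievable, provided one of the following holds:
\begin{enumerate}
\item $d_i\le n/2$ for all $i$;
\item $n/2\le d_i\le n-2$ for all $i$;
\item $d_1=\dots=d_m$;
\item $\delta_*(d)>m$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Parts (2) and (3) rest on a lower bound which needs no assumption on the dimensions or on the signs of the coefficients.

\begin{theorem}\label{T:rank}
A generic family $\W$ in $\RR^n$ with dimension sequence $d$ satisfies
\[ \rank\Big(\lambda I+\sum_{i=1}^m c_iP_{TW_i}\Big)\ge\delta(d) \]
for every invertible $T$, every real $\lambda$ and all nonzero real $c_1,\dots,c_m$.
\end{theorem}

The proofs occupy the next three sections.

\section{Generic Families with Tight Dimensions Can Be Made Tight}

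The link between tightness and semistability is well known. It appears in \cite{King} for quivers, in \cite{BCCT} for Brascamp--Lieb inequalities and in \cite{NS} for fusion frames. The tools in this section are standard. We give proofs because we need exact tightness for generic real families, and because the lemmas are used again later.

Let $\W$ be a family in an $n$-dimensional real or complex space $V$. Let $E$ be the algebra of operators $A$ on $V$ with $AW_i\subset W_i$ for all $i$. For a subspace $N\subset V$ put
\[ k=\dim N,\qquad k_i=\dim(N\cap W_i),\qquad \theta(N)=n\sum_{i=1}^m k_i-k|d|. \]
The family is \textbf{semistable} if $\theta(N)\le0$ for all $N$.

\begin{lemma}\label{L:theta}
\begin{enumerate}
\item There is a largest subspace $N_*$ at which $\theta$ attains its maximum, and it is invariant under $E$. Complexifying a real family does not change $\max\theta$.
\item For a family in $\RR^n$ we have $\max\theta\le n\tr(\sum_iP_{W_i}-\alpha I)_+$.
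\item For each $s$, the families with $\max\theta\ge s$ form a Zariski closed subset of $\G_\CC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\theta(N+N')+\theta(N\cap N')\ge\theta(N)+\theta(N')$, a sum of maximizers is a maximizer. So $N_*$ exists. It is invariant under the invertible elements of $E$, and these span $E$. For a complexified family, $N_*$ is also invariant under conjugation, so it is the complexification of a real subspace.

(2) We have $k_i\le\tr(P_NP_{W_i})$, and so $\theta(N)/n\le\tr\big(P_N(\sum_iP_{W_i}-\alpha I)\big)$.

(3) For fixed $\dim N$, the pairs $(N,\W)$ with $\theta(N)\ge s$ form a projective algebraic set. Its projection to $\G_\CC$ is closed.
\end{proof}

Restricting and passing to quotients gives two linear maps:
\begin{align*}
\Phi_N&:\Hom(N,V/N)\to\bigoplus_{i=1}^m\Hom\big(N\cap W_i,\;V/(N+W_i)\big),\\
\Psi_N&:\Hom(V/N,N)\to\bigoplus_{i=1}^m\Hom\big(W_i/(N\cap W_i),\;N/(N\cap W_i)\big).
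\end{align*}
Write $\ind$ for the dimension of the domain minus that of the target. Then
\begin{equation}\label{E:ind}
\begin{split}
\ind\Phi_N&=k(n-k)-\sum_i k_i(n-k-d_i+k_i),\\
\ind\Psi_N&=k(n-k)-\sum_i(d_i-k_i)(k-k_i)=\ind\Phi_N+\theta(N).
\end{split}
\end{equation}
We identify $\ker\Psi_N$ with $\{A\in E: AV\subset N\subset\ker A\}$. The second part of the next lemma follows Schofield \cite[Section 3]{Sch}.

\begin{lemma}\label{L:onto}
\begin{enumerate}
\item If $\Psi_N$ is onto, then $E$ contains an idempotent with range $N$.
\item For a generic family in $\RR^n$, the map $\Phi_N$ is onto for every $N\subset\RR^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Any idempotent $\Pi$ with range $N$ induces an element of the target of $\Psi_N$. If this element is $\Psi_N(A)$, then $\Pi-A$ is the required idempotent.

(2) The pairs $(N,\W)$ with given values of $k,k_1,\dots,k_m$ form a smooth semialgebraic manifold. Its tangent vectors are the tuples of maps $\varphi:N\to V/N$ and $B_i:W_i\to V/W_i$ such that $\varphi$ and $B_i$ agree on $N\cap W_i$ modulo $N+W_i$. So the projection to $\G$ is a submersion at $(N,\W)$ exactly when $\Phi_N$ is onto. A generic $\W$ is a regular value of each of these finitely many projections.
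\end{proof}

\begin{theorem}\label{T:tight}
For $0\le d_i\le n$ the following are equivalent:
\begin{enumerate}
\item The sequence $d$ is tight in $\RR^n$.
\item Some family in $\RR^n$ with dimension sequence $d$ is semistable.
\item For a generic family $\W$ in $\RR^n$ with dimension sequence $d$, there is an invertible $T$ with $\sum_iP_{TW_i}=\alpha I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by Lemma \ref{L:theta}(2). We assume (2) and prove (3) in three steps.

\medskip
\noindent\textbf{Step 1}: For a generic family, the form $\tr(AB)$ is nondegenerate on $E$.

By Lemma \ref{L:theta}, the semistable families form a nonempty Zariski open subset of $\G_\CC$. Take one which also decomposes as in Theorem \ref{T:quiver}(1), and let $V_j$ be the ambient space of $X_j$. By \eqref{E:euler},
\[ \theta(V_j)=\sum_{l\ne j}\big(\dim\Hom(X_l,X_j)-\dim\Hom(X_j,X_l)\big). \]
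Draw an arrow from $j$ to $l$ if $X_j$ and $X_l$ are not isomorphic and $\Hom(X_j,X_l)\ne0$. There is no oriented cycle. Indeed, by Theorem \ref{T:quiver}(2), nonzero maps along a cycle would be proper monomorphisms or proper epimorphisms. Both kinds must occur, so some epimorphism is followed by a monomorphism. Their composite is nonzero and of neither kind, contradicting Theorem \ref{T:quiver}.

If there were any arrow, some $j$ would therefore have an incoming arrow and no outgoing one. Then $\theta(V_j)>0$, contradicting semistability. So there are no arrows, $E$ is a product of full matrix algebras, and the trace form is nondegenerate. This holds on a nonempty Zariski open subset of $\G_\CC$. Since forming $E$ commutes with complexification, it holds for generic real families.

\medskip
\noindent\textbf{Step 2}: For a generic family, $\RR^n=\bigoplus_jV_j$, where $W_i=\bigoplus_j(W_i\cap V_j)$, $\theta(V_j)=0$, and $\theta(N)<0$ whenever $\{0\}\ne N\subsetneq V_j$.

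For any $N$, let $E_N=\{B\in E:BN\subset N\}$. If $A\in\ker\Psi_N$ and $B\in E_N$, then $(AB)^2=0$, so $\tr(AB)=0$. Also, restriction to $N$ embeds $E/E_N$ in $\ker\Phi_N$. Step 1 and Lemma \ref{L:onto}(2) give
\[ \dim\ker\Psi_N\le\dim E/E_N\le\dim\ker\Phi_N=\ind\Phi_N. \]
By \eqref{E:ind}, $\theta(N)\le-\dim\coker\Psi_N$. So the family is semistable, and every $N$ with $\theta(N)=0$ is the range of an idempotent in $E$.

Now write the family as a direct sum with as many nonzero summands $V_j$ as possible. The numbers $\theta(V_j)\le0$ add up to zero, so they vanish. A subspace $\{0\}\ne N\subsetneq V_j$ with $\theta(N)=0$ would split $V_j$ further.

\medskip
\noindent\textbf{Step 3}: Construction of $T$.

It is enough to treat each $V_j$ separately, and then map the $V_j$ isometrically onto mutually orthogonal subspaces. Since $\theta(V_j)=0$, the constant $\alpha$ is the same for each of them. So assume that $\theta(N)<0$ for all proper nonzero $N\subset\RR^n$. Let $w_i$ be the exterior product of an orthonormal basis of $W_i$, and put
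\[ f(T)=\sum_{i=1}^m\log\|(\Lambda^{d_i}T)w_i\|,\qquad \det T=1. \]
We claim that $f$ attains its minimum. By polar decomposition we may restrict to positive $T$. Consider a sequence of these with $\|T\|\to\infty$ and eigenvalues $e^{t_1}\ge\dots\ge e^{t_n}$. Passing to a subsequence, their orthonormal eigenbases converge to a basis $v_1,\dots,v_n$. Let $F_l=\spn\{v_{l+1},\dots,v_n\}$ and
\[ S_i=\{l:\dim(W_i\cap F_l)<\dim(W_i\cap F_{l-1})\}. \]
An echelon basis of $W_i$ shows that $w_i$ has a nonzero coordinate along $\bigwedge_{l\in S_i}v_l$. Hence, far enough along the subsequence and for some constant $C$,
\[ f(T)+C\ge\sum_i\sum_{l\in S_i}t_l=\sum_{l=1}^{n-1}(t_l-t_{l+1})\frac{-\theta(F_l)}{n}\ge\frac{t_1-t_n}{n}\longrightarrow\infty. \]
The equality is summation by parts, using $\sum_lt_l=0$. This proves the claim.

At a minimizer $T$, differentiating $f(e^{sX}T)$ gives $\tr(X\sum_iP_{TW_i})=0$ for all $X$ of trace zero. So $\sum_iP_{TW_i}=\alpha I$.
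\end{proof}

Applying Theorem \ref{T:tight} to a subfamily proves Theorem \ref{T:main}(1).

\section{A Lower Bound for the Rank}

We first find a subspace which witnesses the defect. The construction is the Harder--Narasimhan filtration.

\begin{lemma}\label{L:HN}
Every family in $\RR^n$ with dimension sequence $d$ has $\max\theta\ge n\delta(d)$.
\end{lemma}

\begin{proof}
Choose $N_1\ne\{0\}$ maximizing the ratio $\sum_i\dim(N\cap W_i)/\dim N$, and call the maximum $\alpha_1$. Repeat this for the images of the $W_i$ in $\RR^n/N_1$, and so on. We obtain a flag $\{0\}=N_0\subset N_1\subset\dots\subset N_p=\RR^n$ and ratios $\alpha_1,\dots,\alpha_p$. By maximality, $\alpha_1\ge\dots\ge\alpha_p$, and the family induced on each $N_j/N_{j-1}$ is semistable. Its dimensions are $\dim(N_j\cap W_i)-\dim(N_{j-1}\cap W_i)$.

By Theorem \ref{T:tight}, there are subspaces of these dimensions whose projections add up to $\alpha_jI$. The orthogonal direct sum of these $p$ families has dimension sequence $d$. If $q$ is the last index with $\alpha_q\ge\alpha$, it follows that
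\[ \delta(d)\le\sum_{j\le q}(\alpha_j-\alpha)\dim(N_j/N_{j-1})=\frac{\theta(N_q)}{n}. \qedhere \]
\end{proof}

If $\sum_ic_iP_{W_i}=I$ with all $c_i>0$, a familiar trace argument shows that every element of $E$ commutes with the projections (compare \cite{KR}). That argument depends on the signs of the $c_i$. We use genericity in place of positivity: a relation which holds on an open set of families can be differentiated in every direction.

\begin{proof}[Proof of Theorem \ref{T:rank}]
Fix an integer $0\le\rho<\delta(d)$. The families for which some admissible $T,\lambda,c_1,\dots,c_m$ give rank $\rho$ form a semialgebraic set. We must show that it has empty interior.

Suppose not. Then $T,\lambda,c_1,\dots,c_m$ can be chosen as smooth functions of the family on an open subset of $\G$. Choose $\W$ in this set satisfying the conclusion of Lemma \ref{L:onto}(2). After moving the whole open set by the fixed operator $T(\W)$, we may assume that $T(\W)=I$. At this point write
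\[ P_i=P_{W_i},\qquad P_i^\perp=I-P_i,\qquad L=\lambda I+\sum_ic_iP_i. \]

Let $N=N_*$ be the subspace from Lemma \ref{L:theta}(1), and let $k=\dim N$. Since $\ind\Phi_N\ge0$, equation \eqref{E:ind} and Lemma \ref{L:HN} give
\[ \dim\ker\Psi_N\ge\theta(N)\ge n\delta(d)>n\rho. \]
On $\Hom(\RR^n/N,N)$, the equation $AL=0$ imposes at most $k\rho$ linear conditions, and $LA=0$ imposes at most $(n-k)\rho$. So there is an operator $A$ with
\[ 0\ne A\in E,\qquad A\RR^n\subset N\subset\ker A,\qquad AL=LA=0. \]
As $A^2=0$ and $AW_i\subset W_i$, we have
\begin{equation}\label{E:A}
\tr A=\tr(AP_i)=0,\qquad P_i^\perp AP_i=0,\qquad C_i:=P_iAP_i^\perp=P_iA-AP_i.
\end{equation}

Put $B_i=c_iC_i^\top$, and consider the curve of families $W_i(s)=(I+sB_i)W_i$. Along it we have smooth functions $T(s),\lambda(s),c_i(s)$ such that
\[ L(s)=\lambda(s)I+\sum_ic_i(s)P_i(s),\qquad P_i(s)=P_{T(s)W_i(s)}, \]
has constant rank $\rho$. Let a dot denote the derivative at $s=0$. Constant rank implies that $\langle\dot Lx,y\rangle=0$ for $x,y\in\ker L$. Since $A=P_{\ker L}AP_{\ker L}$, we get $\tr(A\dot L)=0$.

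On the other hand,
\[ \dot P_i=Y_i+Y_i^\top,\qquad Y_i=P_i^\perp(B_i+\dot T)P_i. \]
By \eqref{E:A}, the terms involving $\dot\lambda$, $\dot c_i$ and $Y_i^\top$ contribute nothing to $\tr(A\dot L)$. Therefore
\[ 0=\sum_ic_i\tr\big(C_i(B_i+\dot T)\big)=\sum_ic_i^2\tr(C_iC_i^\top)+\tr\big((LA-AL)\dot T\big). \]
The last term vanishes, so $C_i=0$ for all $i$.

Thus $A$, and with it $A^\top$, commutes with every $P_i$. Hence $A^\top\in E$, and $A^\top N\subset N$ by Lemma \ref{L:theta}(1). But the range of $A^\top$ lies in $N^\perp$. So $A^\top N=\{0\}$, which gives $A^\top A=0$. This contradicts $A\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}\textup{(2)} and \textup{(3)(d)}]
For generic $\W$, the conclusion of Theorem \ref{T:rank} holds for every subfamily. So a linear combination of $I,P_{TW_1},\dots,P_{TW_m}$ in which some projection has a nonzero coefficient has rank at least $\delta_*(d)>0$. This proves (2).

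If $T\W$ does norm retrieval, Theorems \ref{T:span} and \ref{T:BS} give a nontrivial combination of rank at most $m$. Since $m<n$ by Lemma \ref{L:tight}(5), some projection has a nonzero coefficient. So $\delta_*(d)\le m$, which proves (3)(d).
\end{proof}

\section{Subspaces of Small Dimension or Small Codimension}

The remaining cases of Theorem \ref{T:main} take four lemmas. The first is a version of Kac's argument for the fundamental region of a quiver (see \cite{Kac}).

\begin{lemma}\label{L:fund}
If $0\le d_i\le n$ and $\sum_i\min(d_i,n-d_i)\ge2n$, then $d$ is tight in $\RR^n$.
\end{lemma}

\begin{proof}
Otherwise, by Theorem \ref{T:tight} and Lemma \ref{L:onto}(2), a generic family has a subspace $N$ with $\theta(N)>0$ and $\ind\Phi_N\ge0$. Put $x_i=k_i/k$ and $y_i=(d_i-k_i)/(n-k)$. These numbers lie in $[0,1]$. Since $\ind\Phi_N+\ind\Psi_N>0$, equation \eqref{E:ind} gives
\[ \sum_ih(x_i,y_i)<2,\qquad\text{where } h(x,y)=x(1-y)+y(1-x). \]
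Now $d_i/n$ lies between $x_i$ and $y_i$, and $h$ is symmetric. So we have a contradiction once we show that $h(x,y)\ge\min(z,1-z)$ for $0\le x\le z\le y\le1$. If $y\le1/2$, then $h\ge y\ge z$. If $x\ge1/2$, then $h\ge1-x\ge1-z$. Otherwise $h=\frac12+2(\frac12-x)(y-\frac12)\ge\frac12$.
\end{proof}

In the next three lemmas, $r=(r_1,\dots,r_m)$ satisfies $1\le r_i\le n/2$ and has no tight subsequence in $\RR^n$. In particular $m<n$.

\begin{lemma}\label{L:sum}
We have $|r|\le2n-3$.
\end{lemma}

\begin{proof}
If $n\le3$, then $|r|=m\le n-1\le2n-3$. Let $n\ge4$. By Lemma \ref{L:fund}, we need only exclude $|r|=2n-\epsilon$ with $\epsilon\in\{1,2\}$. Put $n'=n-\epsilon$, so that all $r_i\le n'$. We claim that
\[ \sum_i(2r_i-n')_+\le\epsilon. \]
If $n$ is even, only the terms $r_i=n/2$ contribute, each with value $\epsilon$. There is at most one, since two would form a tight subsequence. If $n=2k+1$, only the terms $r_i=k$ contribute, each with value $\epsilon-1$. So the claim can fail only if $\epsilon=2$ and three terms equal $k$. But then the other terms add up to $k$, and $r$ is tight by Lemma \ref{L:tight}(3) and (4). This proves the claim.

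It follows that $\sum_i\min(r_i,n'-r_i)\ge|r|-\epsilon=2n'$. So $r$ is tight in $\RR^{n'}$ by Lemma \ref{L:fund}. Since $|r|-n'=n$, it is also tight in $\RR^n$ by Lemma \ref{L:tight}(2), a contradiction.
\end{proof}

Now let $U_1,\dots,U_m$ be subspaces of $\RR^n$ with dimension sequence $r$, such that
\begin{equation}\label{E:gp}
\dim\sum_{i\in J}U_i=\min(n,|r_J|)\quad\text{for all }J\subset[m].
\end{equation}
This condition holds generically and is preserved by invertible operators. Put $Q_i=P_{U_i}$ and $K=\{i:r_i\ge2\}$. The other $t=m-|K|$ subspaces are lines, spanned by linearly independent unit vectors $\ell_1,\dots,\ell_t$. Let $U=\spn\{\ell_p\}_{p=1}^t$. We extend all operators linearly to $\CC^n$, and let $\pi$ be the quotient map of $\CC^n$ by the complexification of $U$.

\begin{lemma}\label{L:codim}
The algebraic set
\[ \Delta=\{x\in\CC^n:\{\pi Q_ix\}_{i\in K}\text{ is linearly dependent}\} \]
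is empty or has dimension at most $n-2$.
\end{lemma}

\begin{proof}
We may assume $K\ne\emptyset$. For $0\ne c\in\CC^K$ let $M(c)=\pi\sum_{i\in K}c_iQ_i$, and let $D(c)$ be the sum of the $r_i$ with $c_i\ne0$. Take orthonormal bases of these $U_i$ as the columns of a matrix $F$. Then $M(c)=(\pi F)CF^\top$, with $C$ diagonal and invertible. By \eqref{E:gp}, $\rank F=\min(n,D(c))$ and $\rank\pi F=\min(n-t,D(c))$. Sylvester's rank inequality gives
\begin{equation}\label{E:syl}
\rank M(c)\ge\min\{D(c),\;n-t,\;2n-t-D(c)\}.
\end{equation}

Let $Z_\rho$ be the projective algebraic set of those $c$ with $\rank M(c)\le\rho$. The set $\Delta$ is the union of the kernels of the $M(c)$, and those of rank $\rho$ contribute a set of dimension at most $\dim Z_\rho+n-\rho$. So it suffices to show that for $\rho\ge1$, the set $Z_\rho$ has no irreducible component of dimension $e\ge\rho-1$. (For $\rho=1$ this says that $Z_1$, and hence $Z_0$, is empty.)

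Suppose there is such a component. Then
\[ \rho\le e+1\le|K|=m-t<n-t. \]
Let $j=\lfloor(\rho-1)/2\rfloor$, so that $j\le e$ and $\rho-2\le2j\le\rho-1$. Intersect the component with a coordinate hyperplane not containing it, and take an irreducible component of the intersection. After $j$ such steps we have a projective variety of dimension $e-j$ on which at least $j$ coordinates vanish. A general point $c$ of it has at least $e-j+1\ge\rho-j$ nonzero coordinates. Since $r_i\ge2$ for $i\in K$, we obtain
\[ D(c)\ge2(\rho-j)>\rho. \]
Also $D(c)\le|r|-t-2j$, so Lemma \ref{L:sum} gives
\[ 2n-t-D(c)\ge2j+3>\rho. \]
Now \eqref{E:syl} shows that $\rank M(c)>\rho$, which contradicts $c\in Z_\rho$.
\end{proof}

\begin{lemma}\label{L:const}
Suppose $x,Q_1x,\dots,Q_mx$ are linearly dependent for every $x\in\RR^n$. Then there are real numbers $c_i$ such that $L=I-\sum_{i\in K}c_iQ_i$ has range in $U$.
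\end{lemma}

\begin{proof}
If $x\in\RR^n\setminus\Delta$ is not orthogonal to any $\ell_p$, then $Q_1x,\dots,Q_mx$ are independent, and so $\pi x\in\spn\{\pi Q_ix\}_{i\in K}$. Such $x$ are Zariski dense in $\CC^n$. Hence $\pi x$ and the vectors $\pi Q_ix$, $i\in K$, are dependent for all $x\in\CC^n$. For $x\notin\Delta$ there are therefore unique scalars $c_i(x)$ with
\[ \pi x=\sum_{i\in K}c_i(x)\,\pi Q_ix. \]
By Cramer's rule, the $c_i$ are holomorphic on $\CC^n\setminus\Delta$. Since $\Delta$ has codimension at least two, they extend to entire functions. They are homogeneous of degree zero, so they are constant. The constants are real, as we see by taking $x$ real.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}\textup{(3)(a)--(c)}]
Let $\W$ be generic, and suppose that $T\W$ does norm retrieval. The following two cases cover (a), (b) and (c).

\medskip
\noindent\textbf{Case 1}: All $d_i\le n/2$.

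Take $r=d$ and $U_i=TW_i$. By Theorem \ref{T:span}, Lemma \ref{L:const} applies. The operator $L$ is symmetric with range in $U$, so $L=\sum_{p,q}a_{pq}\ell_p\ell_q^\top$ for some real $a_{pq}$. Fix $p$, and let $x\notin\Delta$ be a real vector orthogonal to $\ell_p$. By Lemma \ref{L:codim}, such vectors are dense in $\ell_p^\perp$.

By Theorem \ref{T:span}, $x=\sum_ib_iQ_ix$ for some scalars $b_i$. Applying $\pi$ shows that $b_i=c_i$ for $i\in K$. Hence $Lx\in\spn\{\ell_q\}_{q\ne p}$, that is,
\[ \sum_qa_{pq}\langle x,\ell_q\rangle=0. \]
So $\sum_qa_{pq}\ell_q$ is a multiple of $\ell_p$, and $a_{pq}=0$ for $q\ne p$. Thus $I\in\spn\{Q_i\}_{i=1}^m$, contradicting part (2).

\medskip
\noindent\textbf{Case 2}: Either $n/2\le d_i\le n-2$ for all $i$, or $d_i=n-1$ for all $i$.

Take $r_i=n-d_i$ and $U_i=(TW_i)^\perp=(T^\top)^{-1}W_i^\perp$. Then \eqref{E:gp} holds, and $r$ has no tight subsequence by Lemma \ref{L:tight}(1). Since $Q_i=I-P_{TW_i}$, Theorem \ref{T:span} again shows that Lemma \ref{L:const} applies. If all $r_i\ge2$, then $U=\{0\}$ and $L=0$, contradicting part (2). If all $r_i=1$, then $L=I$ has range in $U$, although $\dim U=m<n$. (This last case is also \cite[Proposition 3.8]{CGJT}.)
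\end{proof}

\section{Consequences and Examples}

By Theorem \ref{T:main}(1) and Lemma \ref{L:tight}(5), a generic family of $n$ proper nonzero subspaces of $\RR^n$ is potentially norm retrievable, whatever their dimensions. For equal dimensions we can identify the least number needed.

\begin{corollary}
Let $1\le k\le n-1$ and $r=\min(k,n-k)$. Let $m_0$ be the least number of $k$-dimensional subspaces in a tight fusion frame for $\RR^n$. A generic family of $m$ subspaces of dimension $k$ is potentially norm retrievable if $m\ge m_0$, and is not if $m<m_0$. If $r$ divides $n$, then $m_0=n/r$. Otherwise $m_0$ is $\lceil n/r\rceil+1$ or $\lceil n/r\rceil+2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:main}(1) and (3)(c). By Lemma \ref{L:tight}(1), $m_0$ is the same for $k$ and for $r$. The stated values are then given by \cite{CFMWZ}, which also contains a finite test deciding between the last two.
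\end{proof}

The criterion holds for all proportions of the dimensions, once the scale is large.

\begin{corollary}
Let $1\le d_i\le n-1$ for $i\in[m]$, and let $g>mn$ be an integer. A generic family in $\RR^{gn}$ with dimensions $gd_1,\dots,gd_m$ is potentially norm retrievable if $d$ has a tight subsequence in $\RR^n$, and is not otherwise.
\end{corollary}

\begin{proof}
If $d_J$ is tight in $\RR^n$, an orthogonal direct sum shows that $gd_J$ is tight in $\RR^{gn}$, and Theorem \ref{T:main}(1) applies.

Suppose no $d_J$ is tight, and fix $J$. A generic family $\{W_i\}_{i\in J}$ with dimension sequence $d_J$ has a subspace $N$ with $\theta(N)\ge1$ and $\Phi_N$ onto. For the family $\{W_i\otimes\RR^g\}_{i\in J}$ we have $\theta(N\otimes\RR^g)=g^2\theta(N)\ge g^2$. The map $\Phi_{N\otimes\RR^g}$ is a direct sum of $g^2$ copies of $\Phi_N$, so it is onto. Thus the projection in the proof of Lemma \ref{L:onto}(2) is a submersion at this point, and $\max\theta\ge g^2$ on a nonempty open set of families. By Lemma \ref{L:theta}(1) and (3), the same holds for all families with dimension sequence $gd_J$. Lemma \ref{L:theta}(2) now gives $\delta(gd_J)\ge g^2/(gn)>m$, and Theorem \ref{T:main}(3)(d) applies.
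\end{proof}

Being nearly tight does not make a fusion frame potentially norm retrievable, even when it has only four subspaces.

\begin{example}
Let $j\ge1$, $k=3j+1$ and $n=2k+3=6j+5$. We check that $(k,k,k,k)$ has no tight subsequence in $\RR^n$. Two such subspaces do not span. If $(k,k,k)$ were tight, Lemma \ref{L:tight}(2) would give $k\le k-3$. If $(k,k,k,k)$ were tight in $\RR^{2k+3}$, then parts (2) and (1) of that lemma would give the same statement with $k-3$ in place of $k$. After $j$ steps, four lines would span $\RR^5$. So a generic family of four $k$-dimensional subspaces fails norm retrieval after every invertible operator.

Now take the tight fusion frames of Lemma \ref{L:tight}(4) in $\RR^{2j+1}$, $\RR^{2j+1}$ and $\RR^{2j+3}$. Their orthogonal direct sum consists of four $k$-dimensional subspaces of $\RR^n$, with bounds
\[ A=\frac{4j}{2j+1},\qquad B=\frac{4(j+1)}{2j+3},\qquad \frac BA=1+\frac1{j(2j+3)}. \]
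Near it there is a nonempty open set of fusion frames with $B/A<1+1/(2j^2)$, none of which is potentially norm retrievable.
\end{example}

The rank bound is attained, after rounding up to an integer.

\begin{example}
Let $1\le\rho<k<n$ with $\rho^2<n$, and let $d=(k,n-k+\rho)$. Any two subspaces of these dimensions contain a common subspace $N$ of dimension $\rho$, and $\theta(N)=\rho(n-\rho)$. By Lemma \ref{L:theta}(2), $\delta(d)\ge\rho-\rho^2/n>\rho-1$. So Theorem \ref{T:rank} gives rank at least $\rho$. On the other hand, some invertible $T$ maps a generic pair to coordinate subspaces, and then $P_{TW_1}+P_{TW_2}-I$ has rank $\rho$.
\end{example}

Genericity is needed in both directions of Theorem \ref{T:main}.

\begin{example}
Let $\{e_i\}_{i=1}^n$ be the canonical basis. The hyperplanes $e_1^\perp$, $e_2^\perp$ and $(e_1-e_2)^\perp$ do norm retrieval in $\RR^n$ \cite{CGJT,TH}, although for $n\ge4$ their dimension sequence has no tight subsequence. In the other direction, $(2,2,2)$ is tight in $\RR^3$. But the fusion frame $\{e_1^\perp,e_2^\perp,e_2^\perp\}$ is not potentially norm retrievable, by the theorem of \cite{ACRHD} on two subspaces.
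\end{example}

\section{Open Problems}

Theorem \ref{T:main} does not decide the sequences with $0<\delta_*(d)\le m$ which satisfy none of (a), (b), (c). For these, part (2) rules out a linear formula for the squared norm, but we have not ruled out a nonlinear one.

\begin{problem}
Does Theorem \ref{T:main}(3) hold without any of the assumptions (a)--(d)?
\end{problem}

The last example shows that for special families the answer depends on more than the dimensions.

\begin{problem}
Classify all potentially norm retrievable families of three or four subspaces.
\end{problem}

\end{document}
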